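\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[parfill]{parskip}
\usepackage{enumerate}

\newtheorem{observation}{Observation}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ON}{\mathit{ON}}
\newcommand{\OFF}{\mathit{OFF}}
\newcommand{\Cost}{\mathrm{cost}}
\newcommand{\dlu}{\textsc{Distributed List Update}}

\begin{document}
\title{A Short Proof of the Lower Bound for Self-Adjusting Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Lower Bound Proof for Self-Adjusting Linear Networks}
\institute{}
\maketitle

\begin{abstract}
A self-adjusting linear network keeps $n$ nodes on a line. It pays for each
communication request by distance, and it may swap neighboring nodes at unit
cost. Avin, van Duijn and Schmid showed that every deterministic online
algorithm has competitive ratio $\Omega(\log n)$ on sequences of length
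$\Omega(n^2)$, and that for length $\Theta(n^2)$ this remains true when the
request graph is itself a line.

This paper gives a short, self-contained proof of their theorem, with explicit
constants. We label nodes by bit strings and follow the total length of a single
matching $u \mapsto u\oplus x$. The analysis then consists of the pigeonhole
principle and the triangle inequality.
\end{abstract}

\section{Introduction}\label{sec:intro}

A network that can migrate its nodes is able to shorten the routes that its
traffic uses most. Migrations have a price, however, and they must be chosen
before the future traffic is known. Competitive analysis measures how much this
lack of knowledge costs.

For a linked list that is always accessed from its head, the loss is only a
constant factor~\cite{st}. Avin, van Duijn and Schmid~\cite{ads} studied the
network version, \dlu{}, in which any two nodes of the list may communicate.
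Their main theorem says that the loss is then at least logarithmic, even if one
fixed layout would serve every request at unit cost. This paper gives a simpler
proof of that theorem.

\subsection{Formal Model}

We work in the model of~\cite{ads}. Logarithms are binary.

\begin{definition}[\dlu]
Let $V$ be a set of $n$ nodes.
\begin{itemize}
\item A \emph{configuration} is a bijection $h\colon V\to\{1,\dots,n\}$.
\item The \emph{length} of a pair of nodes is $d_h(u,v)=|h(u)-h(v)|$. The length
$d_h(F)$ of a set $F$ of pairs is the sum of their lengths.
\item A \emph{request} is a pair of distinct nodes. Serving it costs its current
length.
\item A \emph{swap} exchanges two nodes in adjacent positions and costs $1$.
\item The \emph{request graph} $R(\sigma)$ of a request sequence $\sigma$ has
vertex set $V$, and its edges are the pairs that occur in $\sigma$.
\end{itemize}
\end{definition}

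An online algorithm $\ON$ receives the requests one at a time. Having seen a
request, it may swap both before and after serving it; forbidding the former
only makes a lower bound easier. The optimal offline algorithm $\OFF$ starts in
the same configuration and knows all of $\sigma$. The competitive ratio of $\ON$
is the supremum over $\sigma$ of
\[
\rho(\sigma)=\frac{\Cost(\ON(\sigma))}{\Cost(\OFF(\sigma))}.
\]

\subsection{Contributions}

We prove the lower bound of~\cite[Theorem~2]{ads} in full. Every deterministic
online algorithm has ratio $\Omega(\log n)$ on some sequence of any prescribed
length $m\ge n^{3/2}$, and if moreover $m=\Oh(n^2)$, the request graph can be a
line. The proof has one lemma, uses no probability, and relies on no outside
result. Two remarks adapt it to randomized algorithms (against an oblivious
adversary) and to grids of constant dimension.

The contribution is the argument, not the bound. From~\cite{ads} we keep the
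outline: concatenate sublists in phases, request the longest edge, and use a
potential to charge $\Omega(n^2)$ per phase. We change the potential and the rule
for pairing the sublists, which is where most of the work in~\cite{ads} lies.

\subsection{Organization}

Section~\ref{sec:idea} explains the simplification. Section~\ref{sec:lower}
contains the whole proof and can be read without it. Section~\ref{sec:related}
reviews earlier work, and Section~\ref{sec:conclusion} concludes.

\section{From Distortion to Matchings}\label{sec:idea}

The adversary builds its line out of disjoint paths, called \emph{sublists}. In
each phase it wants to join them in pairs so that the layout of $\ON$ becomes
expensive both to use and to repair.

In~\cite{ads} this is measured by the \emph{distortion}, the total length of all
pairs of nodes that share a sublist. To find a pairing of large distortion, the
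host line is cut into thirds and the sublists are paired by a random involution.
Bounding the expectation takes a theorem on the average weight of an involution,
which rests on an estimate for the recurrence that counts involutions. Further
lemmata relate the distortion to the longest edge and to the number of swaps
(see Lemmata 1--4 and Appendix~A there).

We reverse the order of the choices. We first pick a long perfect matching of the
\emph{nodes}, without looking at the sublists, and then join the sublists that it
connects. A matching is a convenient potential because a swap affects at most two
of its pairs, however large the sublists are. The danger is that a few arbitrary
matchings can connect all the nodes, whereas we need small sublists to keep the
request sequence short. The matchings $u\mapsto u\oplus x$ on bit strings avoid
this. Together they cover every pair, so one of them is long, and yet any $j$ of
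them form components of at most $2^j$ nodes.

\section{A Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $n\ge4$ and $m\ge n^{3/2}$ be integers, and let
$t=\lfloor\frac12\log n\rfloor$. For every deterministic online algorithm $\ON$
for \dlu{} and every initial configuration, the following hold.
\begin{enumerate}[(i)]
\item If $m\le an^2$, there is a sequence $\sigma$ of $m$ requests such that
$R(\sigma)$ is a line on all $n$ nodes and $\rho(\sigma)\ge t/(72a+36)$.
\item However large $m$ is, there is a sequence $\sigma$ of $m$ requests, with
unrestricted request graph, such that $\rho(\sigma)\ge t/180$.
\end{enumerate}
\end{theorem}

A swap moves two nodes by one step each and preserves the distance between them.
Hence it changes the length of any pair by at most $1$, which gives the
following.

\begin{observation}\label{obs:swap}
A swap changes the length of a matching by at most $2$. A request that has length
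$\ell$ when it is issued costs at least $\ell$, counting the swaps made between
its arrival and its service.
\end{observation}

Let $k$ be the power of two with $n/2<k\le n$. Choose a set $U$ of $k$ nodes and
identify it with the vector space $\mathbb{F}_2^{\log k}$, whose addition
$\oplus$ is bitwise exclusive or. For each nonzero $x\in U$, consider the perfect
matching
\[
M_x=\bigl\{\{u,u\oplus x\} : u\in U\bigr\}.
\]
Every pair $\{u,v\}\subseteq U$ lies in exactly one of these $k-1$ matchings,
namely $M_{u\oplus v}$.

The adversary starts with each node of $U$ as a sublist of its own. Below, $h$
always denotes the current configuration of $\ON$. Phase $j=1,2,\dots$ has three
steps.
\begin{enumerate}[\textbf{Step} 1:]
\item Choose $x_j\ne0$ so that $d_h(M_{x_j})$ is largest.
\item Whenever two distinct sublists have node sets $L$ and $L\oplus x_j$, join
them end to end by a new edge.
\item Issue $T_j=2^{j-1}k$ requests, each time for a sublist edge that is longest
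under~$h$.
\end{enumerate}

By induction, the node sets of the sublists after Step~2 are the cosets of
$W_j=\mathrm{span}(x_1,\dots,x_j)$. Indeed, adding $x_j$ either fixes every coset
of $W_{j-1}$, in which case $W_j=W_{j-1}$, or exchanges these cosets in pairs
whose unions are the cosets of $W_j$. So in Step~3, \emph{each pair of $M_{x_j}$
lies within one sublist, and this sublist has at most $2^j$ nodes.}

\begin{lemma}\label{lem:phase}
Every phase costs $\ON$ at least $k^2/18$.
\end{lemma}

\begin{proof}
Let $c$ be the total cost of $\ON$ in phase $j$, and let $M=M_{x_j}$.

The nodes of $U$ occupy $k$ distinct positions, so the lengths of all their pairs
sum to at least $\sum_{1\le i<i'\le k}(i'-i)=(k-1)k(k+1)/6$. These pairs are
split among $k-1$ matchings, and $M$ is the longest. Thus, when the phase begins,
\begin{equation}\label{eq:long}
d_h(M)\ge k^2/6 .
\end{equation}
Since $\ON$ makes at most $c$ swaps, Observation~\ref{obs:swap} gives
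$d_h(M)\ge k^2/6-2c$ throughout the phase.

Each of the $k/2$ pairs of $M$ is joined by a path of fewer than $2^j$ sublist
edges. If the longest sublist edge has length $\ell$, the triangle inequality
yields
\begin{equation}\label{eq:triangle}
d_h(M)\le \tfrac k2\cdot 2^j\cdot\ell=T_j\,\ell .
\end{equation}
So each of the $T_j$ requests has length at least $(k^2/6-2c)/T_j$ when it is
issued. By Observation~\ref{obs:swap}, adding them up gives $c\ge k^2/6-2c$, that
is, $c\ge k^2/18$. \qed
\end{proof}

It remains to add up the phases and to bound the offline cost.

\begin{proof}[of Theorem~\ref{thm:lower}]
(i) Run $t$ phases, which takes $(2^t-1)k$ requests. Then concatenate all
sublists and the nodes outside $U$ into one line, and request each of its $n-1$
edges. So far there are fewer than $2^tn\le m$ requests; repeat the last one until
there are exactly $m$. The request graph is this line, and by
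Lemma~\ref{lem:phase},
\[
\Cost(\ON(\sigma))\ge tk^2/18\ge tn^2/72 .
\]
From any configuration, an offline algorithm can sort the nodes into the order of
the line with at most $\binom n2$ swaps, and then pay $1$ per request. Hence
$\Cost(\OFF(\sigma))\le n^2/2+m\le(a+\frac12)n^2$, as required.

(ii) Write $m$ as a sum of integers between $n^{3/2}$ and $2n^2$, and apply the
construction afresh for each summand in turn. On each block $\ON$ pays at least
$tn^2/72$, while the offline strategy above pays at most $5n^2/2$. \qed
\end{proof}

In (ii) the cost of $\ON$ grows without bound with $m$, so allowing an additive
term that depends only on $n$ in the definition of competitiveness does not help.
The next two remarks are not needed for the theorem.

\textbf{Remark (randomized algorithms).}
The same bounds hold for the expected cost of a randomized algorithm against an
oblivious adversary. Draw each $x_j\ne0$ uniformly, concatenate by a fixed rule,
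and draw each request of Step~3 uniformly from the set $E$ of sublist edges,
always with fresh randomness. As $x_j$ is independent of the configuration at the
start of its phase, \eqref{eq:long} holds in expectation. A sublist contains at
most $2^{j-1}$ pairs of $M$, so each edge lies on at most $2^{j-1}$ of their
connecting paths. Since $|E|<k$,
\[
d_h(M)\le2^{j-1}d_h(E)\le T_j\cdot d_h(E)/|E| .
\]
This is \eqref{eq:triangle} with $\ell$ the expected length of the next request,
given the past. Taking expectations gives
$\mathbf{E}[c]\ge k^2/6-2\,\mathbf{E}[c]$ as before. The offline bounds hold for
every outcome, so some fixed sequence attains the stated ratio.

\textbf{Remark (grids).}
We also recover the extension to grids in~\cite{ads}. Let the host be the
$D$-dimensional grid of side $s\ge8$, with $n=s^D$ and $D$ constant. Lengths are
grid distances, and swaps take place along grid edges. In the analysis of a
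phase, only \eqref{eq:long} changes.

Counting by the first coordinate, at most $(s/8+1)s^{D-1}\le n/4<k/2$ nodes are
within distance $s/16$ of a given node. So the pairs in $U$ have total length at
least $k^2s/64$, the longest matching has length at least $ks/64$, and each phase
costs at least $ks/192$. Run $t$ phases, where $t\ge1$ is now arbitrary, and
complete the sublists to a line as before. Consider the configuration that lays
this line along a snake-shaped Hamiltonian path of the grid, and request the
fewer than $Dn$ pairs that are adjacent in it. The request graph is then a grid,
there are at most $(2^t+D)n$ requests, and $\ON$ pays $\Omega(tns)$.

An offline algorithm reaches that configuration by at most $n$ exchanges of two
nodes, each carried out with fewer than $2Ds$ swaps along a shortest path and
back. It then pays $1$ per request. For $t=\lfloor\log s\rfloor$ its cost is
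$\Oh(ns)$, and the ratio is $\Omega(\log n)$.

\section{Related Work}\label{sec:related}

The competitive analysis of list update goes back to Sleator and
Tarjan~\cite{st}. The work closest to ours is that of Avin, van Duijn and
Schmid~\cite{ads}, continued with Pacut in~\cite{adps}. Besides the theorem and
the outline of the adversary, we owe to~\cite{ads} the offline strategy and the
repetition in part~(ii). That paper also gives an online algorithm of cost
$\Oh(m+n^2\log n)$ when the request graph is a line, which we do not revisit.
Since every algorithm pays at least $m$, this shows that part~(i) is tight for
$m=\Theta(n^2)$, and that a single line cannot force a logarithmic ratio when
$m=\omega(n^2)$.

Earlier, Olver et al.~\cite{olver} proved an $\Omega(\log n)$ lower bound for
randomized algorithms for the closely related Itinerant List Update problem, so
we claim no priority for the conclusion of our first remark. Dallot et
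al.~\cite{dallot} adapt that bound to a learning variant of minimum linear
arrangement, by applying Yao's principle and summing expected costs over
$\log n$ levels. In their model the algorithm must keep an optimal layout of the
edges revealed so far. Here it may instead pay for long requests, and
Lemma~\ref{lem:phase} handles every mixture of the two behaviors with one
inequality. Merging components pairwise in rounds also appears in lower bounds
for online graph partitioning~\cite{hnrs}.

The matchings $M_x$ are a classical object, the affine one-factorization of a
complete graph whose order is a power of two (see, e.g.,~\cite{cameron}). We are
not aware of an earlier use of them for this problem.

\section{Conclusion}\label{sec:conclusion}

The logarithmic lower bound for \dlu{} follows from three facts: some matching
$M_x$ is always long, a swap shortens it by at most $2$, and $j$ such matchings
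fit into sublists of at most $2^j$ nodes. In the bound on the online cost, the
geometry of the host enters only through the average distance between nodes. The
argument may therefore be useful for topologies other than lines and grids.

\end{document}
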